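# Optimal Basis Selection for Sparse Approximation over a Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Yan (2012) proved that $K$ steps of forward basis selection (FBS) come within $2\Lambda C^2/(K+1)$ of any competitor of representation length $C$, where $\Lambda$ bounds the curvature of the objective along the atoms. The classical lower bound has constant $1/2$ in place of $2$. We close this gap. For objectives that are smooth in some Euclidean seminorm, we give a selection method with error at most $\frac{\pi^2}{8}\Lambda C^2/(K+1)$. No method making $K$ linear minimizations over the dictionary, even a randomized one, has a smaller leading constant. FBS itself attains $\pi^2/8$ on quadratics, but its constant is exactly $2$ in general. If the objective is smooth along single atoms only, no method can beat $2$. The new method extends to non-negative and convex approximation, where it replaces the Frank–Wolfe bound $2LD^2/K$ by the optimal $(\pi^2/16+o(1))LD^2/K$.

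## 1 Introduction

Let $V$ be a bounded dictionary in a Euclidean space $\mathcal E$, and let $f$ be a differentiable convex function on $\mathcal E$. We study the problem

$$\min_{x\in\mathcal E} f(x),\quad\text{s.t. } x\in\mathcal L_K(V),\tag{1}$$

where $\mathcal L_K(V)$ consists of the linear combinations of at most $K$ atoms of $V$. Sparse regression, low-rank matrix learning and boosting all have this form. The dictionary is often too large to list, and it is then reached by minimizing linear functions over it.

The main theorem of Yuan & Yan (2012) bounds the error of their FBS algorithm for (1) by $2\Lambda C^2/(K+1)$. The order $1/K$ cannot be improved for general dictionaries (Jaggi, 2013; Lan, 2013). What remains is the leading constant, which is proportional to the number of atoms needed for a given accuracy. To our knowledge, it has only been known to lie between $1/2$ and $2$.

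In this paper we determine the constant and give a method, proximal basis selection (PBS), that attains it. The table shows the exact asymptotic worst-case error, in units of $\Lambda C^2/K$.

| Objective | FBS | Best possible method |
|---|---|---|
| quadratic | $\pi^2/8$ | $\pi^2/8$ |
| smooth in a Euclidean seminorm | $2$ | $\pi^2/8$, attained by PBS |
| smooth along single atoms only | $2$ | $2$ |

The first row improves the theorem of Yuan and Yan with the algorithm unchanged. The second row is our main result. It assumes more than their theorem does, and the third row shows that some additional assumption is unavoidable. For the squared, logistic and squared hinge losses, the assumption holds with no increase in the curvature constant.

### 1.1 Notation

We write $\mathcal L(V)$ and $\operatorname{conv}V$ for the linear and convex hulls of $V$. The dictionary has radius $A$ if $\|v\|\le A$ on $V$, and it is symmetric if $V=-V$. For $\bar x\in\mathcal L_S(V)$, the *representation length* $C_S(\bar x)$ is the least value of $\sum_i|\alpha_i|$ over representations $\bar x=\sum_{i\le S}\alpha_iv_i$ with $v_i\in V$. This minimum, linear minima over $V$, and the minima in Algorithm 1 are assumed to be attained.

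Let
$$B_f(x',x):=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle .$$
The restricted smoothness constant $\rho_+(k)$ satisfies $B_f(x',x)\le\frac{\rho_+(k)}2\|x'-x\|^2$ whenever $x,x'\in\mathcal L(V)$ and $x'-x\in\mathcal L_k(V)$. For a positive semidefinite $Q$, put $\langle x,y\rangle_Q=\langle x,Qy\rangle$ and $\|x\|_Q^2=\langle x,x\rangle_Q$.

**Definition 1** (Quadratic Majorant)**.** *A positive semidefinite $Q$ is a quadratic majorant of $f$ if $B_f(x',x)\le\frac12\|x'-x\|_Q^2$ for all $x,x'\in\mathcal E$. We then set $\Lambda:=\sup_{v\in V}\|v\|_Q^2$.*

If $\nabla f$ is $L$-Lipschitz, then $Q=LI$ is a majorant and $\Lambda\le LA^2$. If a majorant equals the Hessian of $f$ at some point of $\mathcal L(V)$, a second-order expansion at that point gives

$$\Lambda\le\rho_+(1)A^2.\tag{2}$$

In the third row of the table, $\Lambda$ stands for $\rho_+(1)A^2$.

### 1.2 Forward Basis Selection

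> **Algorithm 1: FBS (Yuan & Yan, 2012).**
> Start from $x^{(0)}=0$ and $U^{(0)}=\emptyset$. For $k=1,\dots,K$:
> 1. Select $u^{(k)}\in\arg\min_{u\in V}\langle\nabla f(x^{(k-1)}),u\rangle$.
> 2. Put $U^{(k)}=U^{(k-1)}\cup\{u^{(k)}\}$, and let $x^{(k)}$ minimize $f$ over $\mathcal L(U^{(k)})$.

For symmetric $V$ of radius $A$, Theorem 1 of Yuan & Yan (2012) states that

$$f(x^{(K)})-f(\bar x)\le\frac{2\rho_+(1)A^2\,C_S(\bar x)^2}{K+1}.\tag{3}$$

FBS does not depend on the choice of inner product. Applying (3) with the inner product of $Q+\delta I$ and letting $\delta\to0$ shows that (3) also holds with $\Lambda$ in place of $\rho_+(1)A^2$. For approximation in $\operatorname{conv}V$, their Theorem 3 requires about $8\rho_+(K+1)A^2/\epsilon$ steps.

Section 2 presents PBS with its upper and lower bounds. Section 3 treats non-negative and convex approximation. Applications and earlier work are discussed in Sections 4 and 5, and Section 6 concludes. The longer proofs are in the appendix.

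## 2 Proximal Basis Selection

A *schedule* is a sequence $0=t_0<t_1<\dots<t_K=1$. We associate with it the numbers

$$w_k:=t_k-t_{k-1},\qquad a_k:=\frac{w_k^2}{t_k(2-t_k)}.$$

PBS uses the schedule

$$t_k=1-\cos\big((k+1)\theta\big)\quad(1\le k\le K),\qquad\theta:=\frac{\pi}{2(K+1)}.\tag{4}$$

Like FBS, it performs one linear minimization and solves one convex subproblem per iteration. The weights of the atoms are fixed in advance, and the subproblem decides where the next gradient is taken.

> **Algorithm 2: PBS.**
> **Input:** $K$, a scale $C>0$ and a majorant $Q$. Start from $R_0=G_0=0$. For $k=1,\dots,K$:
> 1. Let $z^{(k)}$ minimize over $\mathcal E$ the function
> $$F_k(z):=\frac12\Big\|z-\frac{R_{k-1}}{w_k}\Big\|_Q^2+\frac{2-t_k}{w_k}\Big(t_{k-1}f(z)-\langle G_{k-1},z\rangle\Big).$$
> 2. Select $u^{(k)}\in\arg\min_{u\in V}\langle\nabla f(z^{(k)}),u\rangle$.
> 3. Put $R_k=R_{k-1}+w_k(Cu^{(k)}-z^{(k)})$ and $G_k=G_{k-1}+w_k\nabla f(z^{(k)})$.
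>
> **Output:** $x^{(K)}=C\sum_{k=1}^Kw_ku^{(k)}$.

The first lemma bounds the error for any choice of the points $z^{(k)}$, and so explains Step 1.

**Lemma 1.** *Let $Q$ be a quadratic majorant of $f$. Run Algorithm 2 with arbitrary points $z^{(k)}$ in Step 1.*

*(a) The gradient of $F_k$ takes values in the range of $Q$. For every $c\in\mathcal E$, the function $F_k-\langle Qc,\cdot\rangle$ has a minimizer.*

*(b) Let $c_k$ satisfy $Qc_k=\nabla F_k(z^{(k)})$. Then for every $\bar x\in C\operatorname{conv}V$,*

$$f(x^{(K)})-f(\bar x)\le\frac12\sum_{k=1}^Ka_k\|Cu^{(k)}-c_k\|_Q^2 .$$

See Appendix A.1 for the proof. The number $\pi$ enters through the second lemma.

**Lemma 2.** *If $t_k=1-\cos\phi_k$ with $0=\phi_0<\dots<\phi_K=\pi/2$, then $a_k\le(\phi_k-\phi_{k-1})^2$. For the schedule* (4), *we have $a_1\le2\theta^2$ and $a_k\le\theta^2$ for $k\ge2$. Hence $\sum_ka_k\le\frac{\pi^2}{4(K+1)}$.*

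*Proof.* We have $t_k(2-t_k)=\sin^2\phi_k$ and $w_k=\int_{\phi_{k-1}}^{\phi_k}\sin s\,ds\le(\phi_k-\phi_{k-1})\sin\phi_k$. For (4), $a_1=\tan^2\theta\le(4\theta/\pi)^2\le2\theta^2$, because $\theta\le\pi/4$. □

### 2.1 A Special Case: $f$ is Quadratic

For quadratic objectives, the same numbers $a_k$ control FBS itself.

**Theorem 1.** *Let $f$ be a convex quadratic with Hessian $Q$, and let $V$ be symmetric with radius $A$. For every $\bar x\in\mathcal L_S(V)$, the output of FBS satisfies*

$$f(x^{(K)})-f(\bar x)\le\frac{\pi^2}{8}\cdot\frac{\Lambda\,C_S(\bar x)^2}{K+1}\le\frac{\pi^2}{8}\cdot\frac{\rho_+(1)A^2\,C_S(\bar x)^2}{K+1}.$$

*Let $d_k$ be the $\|\cdot\|_Q$-distance from $u^{(k)}$ to $\mathcal L(U^{(k-1)})$. If all $d_k$ are positive, the error is also at most $\frac{\pi^2}8C_S(\bar x)^2\big/\sum_kd_k^{-2}$.*

The proof is in Appendix A.2.

### 2.2 General Cases

We now state the main result.

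**Theorem 2.** *Let $V$ be symmetric and bounded, and let $Q$ be a quadratic majorant of $f$ with $\Lambda>0$. For every $\bar x\in\mathcal L_S(V)$ with $C_S(\bar x)\le C$, the output $x^{(K)}\in\mathcal L_K(V)$ of PBS satisfies*

$$f(x^{(K)})-f(\bar x)\le\frac{\pi^2}{8}\cdot\frac{\Lambda C^2}{K+1}.\tag{5}$$

*In particular, given $\epsilon>0$, run PBS with $C^2=8\epsilon(K+1)/(\pi^2\Lambda)$. Then $f(x^{(K)})\le f(\bar x)+\epsilon$ for every $\bar x\in\mathcal L_S(V)$ such that*

$$K\ge\frac{\pi^2\Lambda\,C_S(\bar x)^2}{8\epsilon}-1 .$$

*Proof.* By symmetry, $\bar x\in C\operatorname{conv}V$. Step 1 gives $\nabla F_k(z^{(k)})=0$. Apply Lemma 1 with $c_k=0$, and then Lemma 2. □

Whenever (2) holds, this lowers the value of $K+1$ required by (3) by more than 38%. In exchange, PBS takes $K$, $Q$ and either $C$ or $\epsilon$ as input, whereas FBS has no parameters.

**Remark 1.** Step 1 need not be solved exactly. By Lemma 1, residuals with $\|c_k\|_Q\le\delta C\sqrt\Lambda$ multiply the bound (5) by at most $(1+\delta)^2$. One may also finish by minimizing $f$ over the span of the selected atoms, which cannot increase the error.

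### 2.3 Optimality

A *$K$-query method* knows $f$ completely and may use unlimited computation and randomness. It reaches $V$ through $K$ adaptive calls to an oracle that maps any $y\in\mathcal E$ to a minimizer of $\langle y,\cdot\rangle$ over $V$. It outputs a linear combination $\hat x$ of the atoms it has received. Both FBS and PBS are such methods.

**Theorem 3.** *Let $\delta\in(0,1)$, and let $K$ be sufficiently large. In each case below there exist a space $\mathcal E$, an objective $f$, and a random finite symmetric dictionary $V$ of radius $A$, equipped with an oracle and an atom $\bar x\in V$, with the following property. For every $K$-query method, the stated inequality holds with probability at least $1-\delta$.*

*(a) The objective is $f(x)=\frac12\|x-b\|^2$, and*
$$f(\hat x)-f(\bar x)\ge(1-\delta)\,\frac{\pi^2}{8}\cdot\frac{A^2}{K}.$$

*(b) The objective is convex and differentiable, with restricted smoothness constant $\rho_+(1)$, and*
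$$f(\hat x)-f(\bar x)\ge(1-\delta)\,\frac{2\rho_+(1)A^2}{K}.$$

The proof is in Appendix A.3. Since $C_1(\bar x)\le1$, part (a) shows that the constant in Theorems 1 and 2 is optimal. Part (b) shows that the majorant in Theorem 2 cannot be replaced by smoothness along atoms. The change of algorithm is needed too.

**Proposition 1.** *Let $\delta\in(0,1)$, let $K$ be sufficiently large, and let $V$ consist of the signed canonical basis vectors of $\mathbb R^{K+1}$. There exist a convex $f$ with a quadratic majorant and an atom $\bar x\in V$ such that FBS has $f(x^{(K)})-f(\bar x)\ge(1-\delta)\,2\Lambda/K>0$.*

The proof is in Appendix A.4.

## 3 Extensions

Lemma 1 does not use symmetry, so it also covers the two constrained problems of Yuan & Yan (2012).

### 3.1 Non-Negative Sparse Approximation

Let $V$ be any bounded dictionary, and run PBS on $V\cup\{0\}$. This amounts to replacing $u^{(k)}$ by $0$ whenever $\langle\nabla f(z^{(k)}),u^{(k)}\rangle>0$. The output is a non-negative combination of at most $K$ atoms. By Lemmas 1 and 2, it satisfies (5) against every non-negative combination $\bar x$ whose coefficients sum to at most $C$. The constant is optimal by Theorem 3(a).

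### 3.2 Convex Sparse Approximation

With $C=1$, the output of PBS lies in $\operatorname{conv}V$. Bounds for this problem are usually stated in terms of the diameter, so we give both forms.

**Theorem 4.** *Let $V$ be bounded, let $Q$ be a quadratic majorant of $f$, and let $\bar x\in\operatorname{conv}V$. Take $C=1$.*

*(a) PBS satisfies $f(x^{(K)})-f(\bar x)\le\frac{\pi^2\Lambda}{8(K+1)}$.*

*(b) Let $D_Q=\sup_{v,v'\in V}\|v-v'\|_Q$. Take any $c_1\in\operatorname{conv}V$, and put $c_k=\frac1{k-1}\sum_{j<k}u^{(j)}$ for $k\ge2$. If Step 1 minimizes $F_k-\langle Qc_k,\cdot\rangle$, then*
$$f(x^{(K)})-f(\bar x)\le\frac{\pi^2D_Q^2}{16}\cdot\frac{K+3+2\ln K}{(K+1)^2}.$$

*(c) As $K\to\infty$, no $K$-query method improves either leading constant, even for $f(x)=\frac12\|x-b\|^2$.*

The proof is in Appendix A.5. When (2) holds, part (a) improves Theorem 3 of Yuan & Yan (2012) by a factor of at least $64/\pi^2\approx6.5$ in the leading term. For $Q=LI$ and Euclidean diameter $D$, part (b) improves the Frank–Wolfe bound $2LD^2/(K+2)$ by the asymptotic factor $32/\pi^2\approx3.2$.

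**Remark 2.** If only $\rho_+(1)$ is finite, the optimal constant for the convex problem is $2$. The lower bound is Theorem 3(b). The upper bound is the standard Frank–Wolfe argument with a shifted gradient. Put $\eta_k=2/(k+1)$ and $y=(1-\eta_k)x^{(k-1)}$, select $u^{(k)}$ using $\nabla f(y)$, and set $x^{(k)}=y+\eta_ku^{(k)}$. Then $f(x^{(k)})\le f(y+\eta_k\bar x)+\frac12\eta_k^2\rho_+(1)A^2$. The errors $\epsilon_k=f(x^{(k)})-f(\bar x)$ therefore satisfy $k(k+1)\epsilon_k\le(k-1)k\,\epsilon_{k-1}+2\rho_+(1)A^2$, which gives $\epsilon_K\le2\rho_+(1)A^2/(K+1)$.

## 4 Applications

### 4.1 Least Squares

For $f(x)=\frac12\|x-b\|^2$ and atoms of norm at most one, FBS is the orthogonal greedy algorithm. Barron et al. (2008) proved that
$$\|b-x^{(K)}\|^2\le\|b-\bar x\|^2+4\,C_S(\bar x)^2/K .$$
Theorem 1 replaces $4/K$ by $\pi^2/(4(K+1))$, and Theorem 3(a) shows that $\pi^2/4$ is sharp. The recursion in the distances $d_k$ used by Siegel & Xu (2022) gives the excess $4C_S(\bar x)^2/\sum_kd_k^{-2}$. The second bound of Theorem 1 lowers this constant in the same way.

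### 4.2 Low-Rank Matrix Learning

Let $V=\{uv^T:\|u\|=\|v\|=1\}$, and let $\nabla f$ be $L$-Lipschitz in the Frobenius norm. Step 2 computes one leading singular pair. PBS returns a matrix of rank at most $K$ whose value is within $\pi^2LC^2/(8(K+1))$ of the minimum over the nuclear norm ball of radius $C$. Section 3.1 gives the same bound for positive semidefinite matrices of trace at most $C$.

### 4.3 Sparse Classification

Let $f(x)=\frac1n\sum_{i=1}^n\ell_i(\langle b_i,x\rangle)$, where each $\ell_i$ is convex with $\beta$-Lipschitz derivative. Then $Q=\frac\beta n\sum_ib_ib_i^T$ is a majorant. For the logistic and squared hinge losses, the least such $\beta$ gives $Q=\nabla^2f(0)$. Thus (2) holds, and (5) improves (3) with the same $\rho_+(1)$ and $A$.

PBS can be run on the prediction vectors $(\langle b_i,x\rangle)_i\in\mathbb R^n$, with majorant $\frac\beta nI$ and the same $\Lambda$. Step 1 then splits into $n$ scalar problems.

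## 5 Related Work

Greedy methods with error $O(1/K)$ go back to Frank & Wolfe (1956). The results closest to ours are the upper bounds of Barron et al. (2008), Shalev-Shwartz et al. (2010) and Yuan & Yan (2012), and the simplex lower bounds of Jaggi (2013) and Lan (2013). For least squares with the target itself as competitor, DeVore & Temlyakov (1996) obtain the constant $1/2$. Maurey's sampling argument (Pisier, 1981) shows that $K$-sparse points with error $\Lambda C^2/(2K)$ exist for every competitor. Theorems 2 and 3 show that having to find the atoms with $K$ queries costs a factor of exactly $\pi^2/4$ in the limit.

Faster orders are available under restricted strong convexity (Shalev-Shwartz et al., 2010), small metric entropy (Siegel & Xu, 2022; Li & Siegel, 2024), or favorable geometry of the feasible set (Pokutta, 2026). Oracle complexity has recently been studied for strongly convex sets (Grimmer & Liu, 2026) and for Hölder smooth objectives (Zhao, 2026). We assume nothing about the dictionary beyond boundedness and, in Section 2, symmetry.

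Exact constants for unconstrained gradient methods are due to Drori & Teboulle (2014), Kim & Fessler (2016) and Drori (2017). We take from that work the idea of summing co-coercivity inequalities with chosen weights. Proximal steps have been combined with linear minimization before, for example by Yurtsever et al. (2019).

Our lower bounds follow the pattern of revealing one direction per query (Nemirovski & Yudin, 1983), with random hiding as in Woodworth & Srebro (2016). The use of a convex envelope to build a smooth function is borrowed from extension theory (Azagra et al., 2018). Proposition 1 uses the interpolation theorem of Taylor et al. (2017) and the dyadic decomposition of Rademacher and Menshov.

## 6 Conclusion

For objectives with a quadratic majorant, the optimal error after $K$ basis selections is $(\pi^2/8+o(1))\Lambda C^2/K$. PBS attains it for linear, non-negative and convex approximation, and FBS attains it on quadratics. Our lower bounds are asymptotic in $K$ and use spaces of very high dimension. We have not determined the exact optimum for each finite $K$, nor whether $\pi^2/8$ can be reached for non-quadratic objectives without knowing $K$ and $C$.

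## Appendix

## A Technical Proofs

### A.1 The Proof of Lemma 1

*Part (a).* For any $x,x',d$, convexity and the majorant give
$$f(x)+\langle\nabla f(x),x'-d-x\rangle\le f(x'-d)\le f(x')-\langle\nabla f(x'),d\rangle+\tfrac12\|d\|_Q^2 .$$
Hence $B_f(x',x)\ge\langle\nabla f(x')-\nabla f(x),d\rangle-\frac12\|d\|_Q^2$. Letting $d$ range over $\ker Q$ shows that differences of gradients lie in the range of $Q$. So we may write $\nabla f(x)=\nabla f(0)+Qh(x)$. Taking $d=h(x')-h(x)$ yields the co-coercivity inequality

$$B_f(x',x)\ge\tfrac12\|h(x')-h(x)\|_Q^2.\tag{A.1}$$

Put $h_k=h(z^{(k)})$. Since $\sum_{j<k}w_j=t_{k-1}$,

$$\nabla F_k(z)=Q\Big[z-\frac{R_{k-1}}{w_k}+\frac{2-t_k}{w_k}\sum_{j<k}w_j\big(h(z)-h_j\big)\Big].\tag{A.2}$$

Thus $F_k-\langle Qc,\cdot\rangle$ is constant along $\ker Q$. It is strongly convex on the range of $Q$, so it has a minimizer.

*Part (b).* Write $x=x^{(K)}$, $\hat h=h(x)$, $\bar h=h(\bar x)$ and $\Delta=f(x)-f(\bar x)$. Define
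$$p_k=Cu^{(k)}-z^{(k)},\qquad q_k=p_k+2h_k,\qquad Z_k=\sum_{j\le k}w_jq_j ,$$
and note that $R_k=\sum_{j\le k}w_jp_j$.

Step 2 gives $\langle\nabla f(z^{(k)}),\bar x\rangle\ge\langle\nabla f(z^{(k)}),Cu^{(k)}\rangle$. Together with (A.1), this yields
$$\begin{aligned}
f(x)-f(z^{(k)})&\le\langle\nabla f(x),x-z^{(k)}\rangle-\tfrac12\|\hat h-h_k\|_Q^2,\\
f(z^{(k)})-f(\bar x)&\le-\langle\nabla f(z^{(k)}),p_k\rangle-\tfrac12\|\bar h-h_k\|_Q^2 .
\end{aligned}$$
Add these inequalities and average with the weights $w_k$. Because $\sum_kw_k(x-z^{(k)})=\sum_kw_kp_k$, we get
$$\begin{aligned}
\Delta&\le\sum_kw_k\Big[\langle\hat h-h_k,p_k\rangle_Q-\tfrac12\|\hat h-h_k\|_Q^2-\tfrac12\|\bar h-h_k\|_Q^2\Big]\\
&=\sum_kw_k\Big[\tfrac12\|p_k\|_Q^2-\tfrac14\|p_k-(\hat h-\bar h)\|_Q^2-\tfrac14\|q_k-(\hat h+\bar h)\|_Q^2\Big].
\end{aligned}$$
The equality follows by completing the square and using the parallelogram law. A weighted mean squared deviation is least about the weighted mean. Therefore

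$$4\Delta\le\Big(\sum_kw_k\|p_k\|_Q^2+\|R_K\|_Q^2\Big)-\Big(\sum_kw_k\|q_k\|_Q^2-\|Z_K\|_Q^2\Big).\tag{A.3}$$

Below, quotients with denominator $t_0$ are read as zero. Set
$$\xi_k=\frac{2-t_{k-1}}{2-t_k},\quad\zeta_k=\frac{t_{k-1}}{t_k},\quad p_k'=p_k+\frac{R_{k-1}}{2-t_{k-1}},\quad q_k'=q_k-\frac{Z_{k-1}}{t_{k-1}} .$$
Expanding $R_k=R_{k-1}+w_kp_k$ and $Z_k=Z_{k-1}+w_kq_k$ gives the identities
$$\begin{aligned}
w_k\|p_k\|_Q^2+\frac{\|R_k\|_Q^2}{2-t_k}-\frac{\|R_{k-1}\|_Q^2}{2-t_{k-1}}&=w_k\xi_k\|p_k'\|_Q^2,\\
w_k\|q_k\|_Q^2-\frac{\|Z_k\|_Q^2}{t_k}+\frac{\|Z_{k-1}\|_Q^2}{t_{k-1}}&=w_k\zeta_k\|q_k'\|_Q^2 .
\end{aligned}$$
Since $t_K=1$, the left sides sum to the two brackets in (A.3). Hence

$$4\Delta\le\sum_kw_k\big(\xi_k\|p_k'\|_Q^2-\zeta_k\|q_k'\|_Q^2\big)\le\sum_kw_k\frac{\|\xi_kp_k'-\zeta_kq_k'\|_Q^2}{\xi_k-\zeta_k}.\tag{A.4}$$

The last step adds the non-negative terms $w_k\frac{\xi_k\zeta_k}{\xi_k-\zeta_k}\|p_k'-q_k'\|_Q^2$.

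Finally, $\xi_k-\zeta_k=\frac{2w_k}{t_k(2-t_k)}$ and $Z_{k-1}=R_{k-1}+2\sum_{j<k}w_jh_j$. It follows that
$$\xi_kp_k'-\zeta_kq_k'=(\xi_k-\zeta_k)\Big[p_k+\frac{R_{k-1}}{w_k}-\frac{2-t_k}{w_k}\sum_{j<k}w_j(h_k-h_j)\Big].$$
By (A.2), the bracket equals $Cu^{(k)}-c_k$ modulo $\ker Q$. Substitute this into (A.4) and use $w_k(\xi_k-\zeta_k)=2a_k$. □

### A.2 The Proof of Theorem 1

Write $C=C_S(\bar x)$, $g_k=\nabla f(x^{(k)})$ and $s_k=x^{(k)}-x^{(k-1)}$. Full correction makes $g_k$ orthogonal to $\mathcal L(U^{(k)})$. Thus $Qs_k=g_k-g_{k-1}$ is orthogonal to $\mathcal L(U^{(k-1)})$, and the $s_k$ are pairwise $Q$-orthogonal.

Put $b_k=\|s_k\|_Q$ and $\beta_k=\langle s_k,\bar x\rangle_Q/b_k$, with $\beta_k=0$ if $b_k=0$. Expanding $f$ at $x^{(K)}$ and using Bessel's inequality,

$$f(x^{(K)})-f(\bar x)=-\langle g_K,\bar x\rangle-\tfrac12\|x^{(K)}-\bar x\|_Q^2\le-\langle g_K,\bar x\rangle-\tfrac12\sum_k(b_k-\beta_k)^2.\tag{A.5}$$

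The selection rule and the symmetry of $V$ give
$$-\langle g_{k-1},\bar x\rangle\le-C\langle g_{k-1},u^{(k)}\rangle=C\langle s_k,u^{(k)}\rangle_Q\le Cd_kb_k .$$
Since $g_K=g_{k-1}+\sum_{j\ge k}Qs_j$, we obtain $-\langle g_K,\bar x\rangle\le Cd_kb_k-\sum_{j\ge k}b_j\beta_j$ for every $k$. Average these inequalities with the weights of any schedule, and insert the result in (A.5):
$$\begin{aligned}
f(x^{(K)})-f(\bar x)&\le\sum_k\Big[Cw_kd_kb_k-t_kb_k\beta_k-\tfrac12(b_k-\beta_k)^2\Big]\\
&=\sum_k\Big[Cw_kd_kb_k-\tfrac12t_k(2-t_k)b_k^2-\tfrac12\big(\beta_k-(1-t_k)b_k\big)^2\Big]\\
&\le\frac{C^2}2\sum_ka_kd_k^2 .
\end{aligned}$$
The first claim follows from $d_k^2\le\Lambda$, Lemma 2 for the schedule (4), and (2). For the second claim, apply Lemma 2 with $\phi_k-\phi_{k-1}=\frac\pi2d_k^{-2}/\sum_jd_j^{-2}$. □

### A.3 The Proof of Theorem 3

Both parts use one construction. Let $K\ge2$ and $r_1\ge\dots\ge r_K>0$. Define
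$$\beta_k=1-\frac{r_{k+1}}{r_k}\ \ (k<K),\qquad\beta_K=0,\qquad\kappa=K^{-1/8},\qquad\lambda_k=(1+K^{-2})^{K+1-k}.$$
Choose an integer $M\ge K^2$ so large that

$$\frac1{1+K^{-2}}+\frac{\lambda_1K}{\kappa\sqrt M}\le1,\tag{A.6}$$

and an integer $N\ge K^2M/\delta$.

Let $\mathcal E$ have an orthonormal basis $e_\sigma$ indexed by the words $\sigma$ of length $0,\dots,K$ over an alphabet of size $N$. Draw a word $\omega$ of length $K$ uniformly at random. Let $\omega_k$ be its prefix of length $k$, and let $P_k=\{\omega_0,\dots,\omega_k\}$, where $\omega_0=\emptyset$. Put
$$v_k=\kappa e_\emptyset+\sum_{1\le j<k}\beta_je_{\omega_j}+e_{\omega_k}\quad(1\le k\le K),\qquad\bar x=v_{K+1}=\kappa e_\emptyset+\sum_{j=1}^K\beta_je_{\omega_j}.$$

A *decoy* is a vector with exactly $M$ non-zero entries, each equal to $\pm\kappa/\sqrt M$. Let $V_\omega$ consist of $\lambda_1v_1,\dots,\lambda_{K+1}v_{K+1}$ and all decoys supported outside $P_K$. Since $\lambda_{K+1}=1$, it contains $\bar x$. For Theorem 3 we take $V=V_\omega\cup-V_\omega$. Finally, let
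$$\ell_\omega(x)=\sum_{k=1}^K\big(r_kx_{\omega_k}-\tfrac12r_k^2\big).$$

**Lemma 3.** *Let $H$ be a function, not depending on $\omega$, such that $H\ge\ell_\omega$ for all $\omega$. Let $f(x)=H(x)-r_1x_\emptyset/\kappa$. Each of $V_\omega$ and $V_\omega\cup-V_\omega$ has an oracle such that every $K$-query method satisfies, with probability at least $1-\delta$,*

$$f(\hat x)-f(\bar x)\ge r_1-\tfrac12\sum_kr_k^2-H(\bar x).\tag{A.7}$$

*Proof.* For a query $y$ and a set $P$ of words, let $T(y,P)$ be the $M$ words outside $P$ with the largest $|y_\sigma|$, with ties broken in a fixed order. Let $d(y,P)$ be the decoy on $T(y,P)$ that is negative exactly where $y$ is positive. The oracle returns the first minimizer of $\langle y,\cdot\rangle$ in the list
$$d(y,P_K),\ \pm\lambda_1v_1,\ \dots,\ \pm\lambda_{K+1}v_{K+1},$$
where the minus signs are omitted for $V_\omega$. This is a valid oracle, because $d(y,P_K)$ is a best decoy in the dictionary.

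Consider also a truncated oracle, which at the $k$-th call uses the list
$$d(y,P_{k-1}),\ \pm\lambda_1v_1,\ \dots,\ \pm\lambda_kv_k .$$
Run the method with the truncated oracle. Its $k$-th query $y^k$ depends only on its own randomness and on $\omega_{k-1}$. Given these, each $\omega_j$ with $j\ge k$ is uniform on at least $N$ words. So with probability at least $1-K^2M/N\ge1-\delta$,
$$\omega_j\notin T(y^k,P_{k-1})\quad\text{for all }1\le k\le j\le K .$$

Assume this event. Fix $k$ and write $y=y^k$. Then $d(y,P_K)=d(y,P_{k-1})$, so the truncated list is an initial segment of the full list. Let $m$ be the least $|y_\sigma|$ on $T(y,P_{k-1})$, and let $-\mu$ be the minimum of $\langle y,\cdot\rangle$ on the truncated list. We have $|y_{\omega_j}|\le m$ for $j\ge k$, and $\mu\ge\kappa\sqrt M\,m$.

For $j>k$, the vector $v_j-v_k$ is supported on $\{\omega_k,\dots,\omega_K\}$ and has entries in $[-1,1]$. So for each allowed sign, (A.6) gives
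$$\langle y,\pm\lambda_jv_j\rangle\ge-\frac{\lambda_j}{\lambda_k}\mu-\lambda_jKm\ge-\mu .$$
The two oracles therefore give the same answer. By induction on $k$ the two runs coincide, and the method never receives $\pm v_{K+1}$.

The linear form $\sum_kr_kx_{\omega_k}-r_1x_\emptyset/\kappa$ vanishes on the decoys of $V_\omega$. It also vanishes on $v_1,\dots,v_K$, because $\sum_{j<k}r_j\beta_j=r_1-r_k$. Hence it vanishes at $\hat x$, and $H\ge\ell_\omega$ gives $f(\hat x)\ge-\frac12\sum_kr_k^2$. Since $f(\bar x)=H(\bar x)-r_1$, (A.7) follows. □

In the rest of the proof, $\phi>0$ is a small constant, and asymptotic notation refers to $K\to\infty$ with $\phi$ fixed. In both parts we will have $\sum_k\beta_k^2=O(1/K)$. Every atom of $V_\omega$ then lies within $o(1)$ of one of $0,e_{\omega_1},\dots,e_{\omega_K}$, so we may take $A=1+o(1)$.

*Proof of Theorem 3(a).* Take $H(x)=\frac12\|x-\kappa e_\emptyset\|^2$, which dominates every $\ell_\omega$. Up to an additive constant, $f$ then has the form $\frac12\|x-b\|^2$. Put
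$$\gamma=\frac{\pi/2-\phi}{K},\qquad\phi_k=\phi+k\gamma,\qquad r_k=\frac{\gamma}{\sin\phi_k}.$$
For $k<K$ we have $0\le\beta_k=(\sin\phi_{k+1}-\sin\phi_k)/\sin\phi_{k+1}\le\gamma\cot\phi_k$. Thus $\beta_k^2\le r_k^2-\gamma^2$, and this also holds for $k=K$. Moreover,
$$\sum_kr_k^2\le\gamma\int_\phi^{\pi/2}\frac{ds}{\sin^2s}=\gamma\cot\phi\le\frac{\gamma}{\sin(\phi+\gamma)}=r_1,$$
where the last inequality holds for large $K$. Since $H(\bar x)=\frac12\sum_k\beta_k^2$, the right side of (A.7) is at least

$$r_1-\sum_kr_k^2+\frac{K\gamma^2}2\ge\frac{(\pi/2-\phi)^2}{2K}.\tag{A.8}$$

Choose $\phi$ small and then $K$ large. □

*Proof of Theorem 3(b).* Put $r_k=2/(k+\phi K)$ and $\tau=K^{-3/2}$. Then

$$0\le\beta_k\le r_k/2\ \text{ for all }k,\qquad\tfrac12r_k^2\le r_{k-1}-r_k\ \text{ for }k\ge2.\tag{A.9}$$

For each word $\omega$ of length $K$, define
$$H_\omega(x)=\tau\ln\sum_{i=0}^K\exp\Big(\frac1\tau\sum_{k=1}^i\big(r_kx_{\omega_k}-\tfrac12r_k^2\big)\Big)+\frac12\sum_{\sigma\notin\{\omega_0,\dots,\omega_K\}}x_\sigma^2 .$$
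These functions have three properties.

1. *$H_\omega\ge\ell_{\omega'}$ for every $\omega'$.* Let $i$ be the length of the longest common prefix of $\omega$ and $\omega'$. The first term of $H_\omega$ dominates the first $i$ summands of $\ell_{\omega'}$. The second term dominates the others, because $rs-\frac12r^2\le\frac12s^2$.

2. *$H_\omega(\bar x)\le\tau\ln(K+1)$ at the competitor $\bar x$ of $V_\omega$.* By (A.9), every exponent is non-positive there, and the second term vanishes.

3. *Along any atom $v$ of any $V_{\omega'}$, the second derivative of $H_\omega$ is at most $\rho\|v\|^2$, with a uniform $\rho=1+o(1)$.* In any direction $v$, this derivative is at most $\|v\|^2+\tau^{-1}\big(\sum_kr_k|v_{\omega_k}|\big)^2$. For an atom, $\sum_k|v_{\omega_k}|=O(1)$, since $\sum_k\beta_k\le1/\phi$ and $M\ge K^2$. As $r_1=O(1/K)$, the second term is $O(K^{-1/2})$. On the other hand, $\|v\|^2\ge\kappa^2=K^{-1/4}$.

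Let $H$ be the convex envelope of $\min_\omega H_\omega$. That is, $H(x)$ is the infimum of $\sum_ip_iH_{\omega^i}(x^i)$ over all words $\omega^i$ and all finite convex combinations $x=\sum_ip_ix^i$. By property 1, $H$ is finite and dominates every affine function $\ell_\omega$. By property 2, $H(\bar x)\le\tau\ln(K+1)$.

Shifting every $x^i$ by $\pm sv$ and using property 3 gives
$$H(x+sv)+H(x-sv)-2H(x)\le\rho s^2\|v\|^2$$
for all $x$, all real $s$ and all atoms $v$. The same inequality holds in every direction with a larger constant, so the convex function $H$ is differentiable. For an atom $v$, the inequality says that the continuous function $s\mapsto H(x+sv)-\frac\rho2s^2\|v\|^2$ is midpoint concave, and hence concave. So $f$ has restricted smoothness constant $\rho_+(1)=\rho$.

By (A.9), the right side of (A.7) is at least
$$r_K-\tfrac12r_1^2-\tau\ln(K+1)=\frac{2-o(1)}{(1+\phi)K}.$$
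Since $\rho A^2=1+o(1)$, it remains to choose $\phi$ small and then $K$ large. □

### A.4 The Proof of Proposition 1

We use the interpolation theorem of Taylor et al. (2017), which after a linear change of variables reads as follows. Let $Q$ be positive definite, and let finitely many triples $(x_i,g_i,f_i)$ satisfy

$$f_j-f_i-\langle g_i,x_j-x_i\rangle\ge\tfrac12\|g_j-g_i\|_{Q^{-1}}^2\quad\text{for all }i,j.\tag{A.10}$$

Then there is a differentiable convex $f$ with majorant $Q$ such that $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$.

Let $e_0,\dots,e_K$ be the canonical basis. As above, put $r_k=2/(k+\phi K)$ and $\tau=K^{-3/2}$. For $0\le k\le K$, define
$$x_k=\sum_{j=1}^kr_je_j,\qquad p_k=\sum_{j=k+1}^Kr_je_j,\qquad f_k=r_K-r_1^2+\tfrac12\|p_k\|^2,\qquad g_k=-f_ke_0-p_k .$$
For large $K$, (A.9) gives $0<f_k\le r_1$ for all $k$, and $f_k<r_{k+1}$ for $k<K$. Add the triple $(\bar x,\bar g,\bar f)=(e_0,\,0,\,r_1^2+\tau)$.

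Let $J=\lfloor\log_2K\rfloor+1$. Consider the dyadic blocks $B=\{K-(i+1)2^l+1,\dots,K-i2^l\}$, with $i,l\ge0$, that are contained in $\{1,\dots,K\}$. Put $p_B=\sum_{j\in B}r_je_j$ and
$$Q=(1+r_1)I+\frac J\tau\sum_Bp_Bp_B^T .$$
Each index lies in at most $J$ blocks, so $\Lambda\le1+r_1+J^2r_1^2/\tau=1+o(1)$.

By the binary expansion of $K-k$, each $p_k$ is a sum of at most $J$ distinct vectors $p_B$. Cauchy–Schwarz gives $\langle p_k,x\rangle^2\le\tau\|x\|_Q^2$ for all $x$. Thus $\|p_k\|_{Q^{-1}}^2\le\tau$, and so $\frac12\|g_k\|_{Q^{-1}}^2\le\bar f$.

We now check (A.10).

- For $0\le i,j\le K$, the left side equals $|f_j-f_i|$. Also $\frac12\|g_j-g_i\|^2=|f_j-f_i|+\frac12|f_j-f_i|^2\le(1+r_1)|f_j-f_i|$. This suffices, since $Q\succeq(1+r_1)I$.
- For the two pairs formed by $x_k$ and $\bar x$, the left sides are $\bar f$ and $f_k-\bar f$. Both are at least $\bar f$ for large $K$.

Let $f$ be the interpolating function. Since $g_k$ is orthogonal to $e_1,\dots,e_k$, the point $x_k$ minimizes $f$ on their span. By (A.1), every other minimizer has the same gradient. For $k<K$, the unique entry of $g_k$ of largest modulus has index $k+1$. So FBS selects $e_1,\dots,e_K$ in order, and its error is
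$$f_K-\bar f=r_K-2r_1^2-\tau=\frac{2-o(1)}{(1+\phi)K}.$$
Choose $\phi$ small and then $K$ large. □

### A.5 The Proof of Theorem 4

Part (a) follows from Lemma 1 with $c_k=0$ and Lemma 2.

For part (b), the modified Step 1 gives $\nabla F_k(z^{(k)})=Qc_k$, so Lemma 1 applies with these $c_k$. Put $E_k=\|u^{(k)}-c_k\|_Q^2$, which is at most $D_Q^2$. The updating formula for a sample variance gives
$$\sum_{k=2}^K\frac{k-1}kE_k=\frac1K\sum_{i<j}\|u^{(i)}-u^{(j)}\|_Q^2\le\frac{K-1}2D_Q^2 .$$
Also $\sum_{k=2}^KE_k/k\le D_Q^2\ln K$. By Lemmas 1 and 2, the error is at most
$$\frac{\theta^2D_Q^2}2\Big(2+\frac{K-1}2+\ln K\Big),$$
which is the stated bound.

For part (c), use the instance of Theorem 3(a) with the dictionary $V_\omega$. Its radius is $1+o(1)$ and its diameter is $\sqrt2+o(1)$. Its convex hull contains $0$ for every $\omega$, so giving the method this starting point reveals nothing. Lemma 3 and (A.8) then give both lower bounds. □
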